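\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Boundedness of incremental adaptive systems with Lipschitz regressors: three delays suffice, two do not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An incremental adaptation law has no integrator: it adds a correction to a delayed value of the estimate. Without saturation, the existing analysis bounds the estimate and the control only in mean square. We replace the delayed value by a convex combination of the values at delays $\tau_1<\dots<\tau_d$, and determine exactly when the signals are guaranteed to be bounded. The condition is convergence of $\sum_n(n\rho_n)^{-2}$, where $\rho_n=\max_k\dist(n\tau_k/\tau_1,\Z)$. If the series converges, the law can replace the integral law in any design for constant, linearly entering parameters that has Lipschitz data and an estimate-independent Lyapunov function with quadratic dissipation. For every adaptation gain, the signals are globally bounded, the error tends to zero, and ordinary persistent excitation gives parameter convergence. If the series diverges, some first-order plant with a bounded Lipschitz regressor receives an unbounded control. The series diverges for all choices of one or two delays and converges for almost all choices of three, including the ratios $1:2^{1/3}:2^{2/3}$. A dead-zone version handles disturbances with a known bound.
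\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec.intro}

Let a scalar tracking error $e$ obey
\begin{equation}
\dot e=b\,(\theta^T\varphi(t,e)+u),
\label{sys}
\end{equation}
with an unknown constant vector $\theta$, a known regressor $\varphi$, and an unknown gain $b\ne0$ of known sign. The certainty-equivalence controller is
\begin{equation}
u=-\sgn(b)\kappa e-\hat\theta^T\varphi,\qquad \kappa>0,
\label{ctrl}
\end{equation}
and the estimate is usually produced by the integral law $\dot{\hat\theta}=\sgn(b)\gamma\varphi e$, $\gamma>0$. Suppose that $\varphi$ is bounded and Lipschitz as long as $e$ is bounded. Then the integral law gives three guarantees without any prior bound on $\theta$: all signals are bounded, $e\to0$, and $\hat\theta\to\theta$ under persistent excitation. See \cite{narendra,ioannou} for this theory, \cite{slotine} for manipulators, and \cite{krstic} for nonlinear designs.

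Sun \cite{sun13} proposed to dispense with the integrator and use
\begin{equation}
\hat\theta(t)=\hat\theta(t-\tau)+\sgn(b)\gamma\varphi e,
\label{one}
\end{equation}
where the delay $\tau$ is a free design parameter.\footnote{The correction is printed with the opposite sign in \cite{sun13}. We use the sign that cancels the cross term in the Lyapunov calculation.} That paper shows that $e\to0$ and that the integrals of $|\hat\theta|^2$ and $u^2$ over a moving window are bounded. It closes by proposing to extend the mechanism to the range of problems in which integral laws are used.

Of the three guarantees, this analysis recovers only the second. To bound the control itself, \cite{sun13} saturates the estimate, which requires a known region containing $\theta$. The situation is similar in learning control, where $\tau$ is the period of the uncertainty; see \cite{xu} for unsaturated periodic adaptation and \cite{dixon,sun06,verrelli} for saturated laws. The third guarantee fails for \eqref{one}. If $\varphi(t)$ is $\tau$-periodic and vanishes on part of the period, then $\hat\theta$ is never updated there, however rich $\varphi$ is elsewhere.

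We ask whether delays alone can give all three guarantees. Since $\theta$ is constant, no period has to be respected, and several unrelated delays may be used. Fix $0<\tau_1<\dots<\tau_d$ and weights $p_k>0$ with $\sum_kp_k=1$, and consider
\begin{equation}
\hat\theta(t)=\sum_{k=1}^dp_k\hat\theta(t-\tau_k)+\sgn(b)\gamma\varphi e\quad(t\ge0),\qquad
\hat\theta(t)=\hat\theta_0\quad(t<0).
\label{many}
\end{equation}
Define
\begin{equation}
\rho_n=\max_{1\le k\le d}\dist\Big(\frac{n\tau_k}{\tau_1},\Z\Big),\qquad
S=\sum_{n=1}^\infty\frac1{n^2\rho_n^2},
\label{S}
\end{equation}
with $S=\infty$ if $\rho_n=0$ for some $n\ge1$. The answer depends only on $S$, and not on the weights or gains.

If $S<\infty$, all three guarantees hold. This is true for \eqref{sys}, and for every Lyapunov design satisfying Assumption~\ref{as} below (Theorem~\ref{thm.suff}). If $S=\infty$, some bounded Lipschitz regressor makes the control unbounded (Theorem~\ref{thm.nec}). Consequently, for this class of systems, the least number of delays with which \eqref{many} guarantees a bounded control is three (Corollary~\ref{cor}).

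The series has a simple interpretation. The recursion \eqref{many} has a mode near each frequency $2\pi n/\tau_1$, which decays at a rate of order $\rho_n^2$. A correction whose derivative has unit energy can raise this mode to an amplitude of order $1/(n\rho_n)$. In closed loop, however, the derivative of the correction contains the estimate itself. The modes are then coupled, through time-varying coefficients, at a rate $1/n$ that can far exceed their damping. The usual theory of neutral equations does not apply either, since it requires an exponentially stable difference operator \cite{hale}. Our proof rests on two facts. The feedback from a mode to itself is a rotation to leading order, because the law comes from a Lyapunov function. The coupling between different modes, suitably weighted, is a Hilbert--Schmidt matrix, because $\rho_{n-l}\le\rho_n+\rho_l$.

Averaging over several multiples of one period is familiar from high-order repetitive control \cite{steinbuch}; such delays have $S=\infty$. In open loop, \eqref{many} is a renewal equation, and the role of Diophantine conditions in its asymptotics is known from Carlsson \cite{carlsson} and Boyer \cite{boyer}. We locate the characteristic roots as Boyer does, and the approximate additive structure of these roots also appears in his paper. What is new here is the exact criterion for the nonlinear, time-varying closed loop.

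\section{Analysis of incremental adaptive systems with several delays}

Write $m=\sum_kp_k\tau_k$ and $M\vartheta(t)=\sum_kp_k\vartheta(t-\tau_k)$. The letters $c,C$ denote positive constants that may change from line to line. All our laws have the form
\begin{equation}
\vartheta=M\vartheta+g\quad(t\ge0),\qquad \vartheta=\vartheta_0\quad(t<0),
\label{rec}
\end{equation}
where $\vartheta_0$ is a constant vector and $g$ is extended by zero to $t<0$.

Let $X_N$ be the sum of $N$ independent random variables, each equal to $\tau_k$ with probability $p_k$, and let $U(I)=\sum_{N\ge0}\Pr(X_N\in I)$ be the renewal measure. Iterating \eqref{rec} gives $\vartheta=\vartheta_0+U*g$. The steps of $X_N$ lie in $[\tau_1,\tau_d]$, so every interval $I\subset[0,\infty)$ satisfies
\begin{equation}
|I|/\tau_d-1\le U(I)\le|I|/\tau_1+1 .
\label{U}
\end{equation}
As in \cite{sun13}, we use a Lyapunov--Krasovskii term,
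\[
W(t)=\sum_kp_k\int_{t-\tau_k}^t|\vartheta(s)|^2ds\ \ge\ \int_{t-\tau_1}^t|\vartheta(s)|^2ds .
\]
By convexity, almost everywhere,
\begin{equation}
\dot W\le|\vartheta|^2-|M\vartheta|^2=|\vartheta|^2-|\vartheta-g|^2\le2\vartheta^Tg .
\label{W}
\end{equation}
Our main tool turns a bound on $W$ into a pointwise bound.

\begin{lemma}\label{lem}
Let $S<\infty$. Let $g\in L^2\cap L^\infty$ be locally Lipschitz on $[0,\infty)$, and let $\vartheta$ solve \eqref{rec} with $W$ bounded. Suppose that
\begin{equation}
|\dot g(t)+B(t)\vartheta(t)|\le\sigma(t)\,(1+|\vartheta(t)|)\quad\text{for almost all }t\ge0,
\label{hyp}
\end{equation}
where $\sigma\in L^2\cap L^\infty$, and $B$ is a bounded, Lipschitz, real symmetric matrix function. Then $\vartheta$ is bounded, and
\[
\lim_{t\to\infty}\Big(\vartheta(t)-\vartheta_0-\frac1m\int_0^tg(s)\,ds\Big)=0 .
\]
\end{lemma}
{\bf Proof.} The proof is given in the Appendix. \QED

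We apply the lemma to a general Lyapunov design. Call a function of $(t,z)$ \emph{regular} if it is bounded and Lipschitz on $[0,\infty)\times\{|z|\le r\}$ for every $r$. Suppose that a controller $u=u(t,z,\hat\theta)$, bounded whenever $z$ and $\hat\theta$ are bounded, leads to the finite-dimensional error system
\begin{equation}
\dot z=F(t,z)-G(t,z)\tilde\theta,\qquad\tilde\theta=\hat\theta-\theta .
\label{err}
\end{equation}

\begin{assumption}\label{as}
$F$ and $G$ are regular, and $F(t,0)=0$. There is a $C^1$ function $V(t,z)\ge0$, tending to infinity with $|z|$ uniformly in $t$, such that
\[
\nabla_zV=P(t,z)z,\qquad \partial_tV+(\nabla_zV)^TF\le-c_1|z|^2,
\]
where $c_1>0$ and the matrix $P$ is regular and symmetric.
\end{assumption}

The condition on the gradient holds if $\nabla_zV(t,0)=0$ and the Hessian is regular; take $P=\int_0^1\nabla_z^2V(t,rz)\,dr$. The integral law for \eqref{err} is $\dot{\hat\theta}=\gamma G^TPz$. Its incremental counterpart uses the same signal:
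\begin{equation}
\hat\theta=M\hat\theta+\gamma G^TPz\quad(t\ge0),\qquad\hat\theta=\hat\theta_0\quad(t<0).
\label{law}
\end{equation}
For \eqref{sys} and \eqref{ctrl} with regular $\varphi$, take $z=e$, $F=-\kappa|b|e$, $G=b\varphi^T$ and $V=e^2/(2|b|)$. Then \eqref{law} is \eqref{many}.

\begin{theorem}\label{thm.suff}
Let Assumption~\ref{as} hold and let $S<\infty$. For all $\gamma>0$, $\theta$, $\hat\theta_0$ and $z(0)$, the system \eqref{err}, \eqref{law} has a unique solution on $[0,\infty)$, with the following properties.
\begin{enumerate}
\item[(i)] The signals $z$, $\hat\theta$ and $u$ are bounded.
\item[(ii)] $\hat\theta(t)-\bar\theta(t)\to0$, where $\bar\theta(t)=\hat\theta_0+\frac\gamma m\int_0^tG^TPz\,ds$.
\item[(iii)] $z(t)\to0$ and $G(t,z(t))\tilde\theta(t)\to0$.
\item[(iv)] If there are $T,\mu>0$ with $\int_t^{t+T}G(s,0)^TG(s,0)\,ds\ge\mu I$ for all $t\ge0$, then $\hat\theta(t)\to\theta$.
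\end{enumerate}
\end{theorem}

{\bf Proof.} The error $\vartheta=\tilde\theta$ satisfies \eqref{rec} with $g=\gamma G^TPz$. On each interval $[j\tau_1,(j+1)\tau_1)$, the function $M\tilde\theta$ is bounded and already determined. There \eqref{err} is a Carath\'eodory equation, locally Lipschitz in $z$. By \eqref{W}, the functional $L=V+W/(2\gamma)$ satisfies
\begin{equation}
\dot L\le-c_1|z|^2-\tilde\theta^TG^TPz+\tilde\theta^Tg/\gamma=-c_1|z|^2 .
\label{L}
\end{equation}
Hence the solution is global, $W$ is bounded, and $z,g\in L^2\cap L^\infty$. This much holds for any delays.

Along the solution, $|\dot z|\le C(1+|\tilde\theta|)$. The same bound therefore holds for the derivative of $t\mapsto(G^TP)(t,z(t))$. We have
\[
\dot g=\gamma\Big(\frac d{dt}G^TP\Big)z+\gamma G^TPF-\gamma G^TPG\,\tilde\theta .
\]
The matrix $B(t)=\gamma(G^TPG)(t,0)$ is symmetric, bounded and Lipschitz. Since $|F|\le C|z|$ and $|\gamma G^TPG-B|\le C|z|$, condition \eqref{hyp} holds with $\sigma=C|z|$. Lemma~\ref{lem} gives (i) and (ii).

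Now $\dot z$ is bounded and $z\in L^2$, so $z\to0$ by Barbalat's lemma. The function $q(t)=G(t,0)(\bar\theta(t)-\theta)$ is Lipschitz, and $G\tilde\theta-q\to0$ by (ii). Thus $\dot z+q\to0$, and $\int_t^{t+\delta}q\,ds\to0$ for every $\delta>0$. As $q$ is Lipschitz, $q\to0$. This proves (iii).

Finally, $\dot{\bar\theta}\to0$. Under the hypothesis of (iv),
\[
\mu|\bar\theta(t)-\theta|^2\le\int_t^{t+T}\big|q(s)+G(s,0)(\bar\theta(t)-\bar\theta(s))\big|^2ds\to0 ,
\]
and (ii) completes the proof. \QED

\begin{remark}
In \cite{sun13} the two mechanisms are compared informally through the mean-value theorem. Part (ii) gives a rigorous form of this comparison. Asymptotically, the delay recursion integrates the signal $G^TPz$ with gain $\gamma/m$.
\end{remark}

The next theorem shows that the condition on the delays cannot be weakened, even for a first-order plant.

\begin{theorem}\label{thm.nec}
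Let $S=\infty$ and $\kappa,\gamma>0$. Take $b=1$, $\theta=(1,0)^T$, $\hat\theta_0=0$ and $e(0)=0$. There is a bounded Lipschitz function $\varphi:[0,\infty)\to\R^2$ of time alone for which both $\hat\theta$ and $u$ are unbounded in the closed loop \eqref{sys}, \eqref{ctrl}, \eqref{many}.
\end{theorem}

{\bf Proof.} The closed loop is
\begin{equation}
\dot e=-\kappa e-\varphi_1\tilde\theta_1-\varphi_2\tilde\theta_2,\qquad
\tilde\theta=(-1,0)^T+\gamma\,U*(\varphi e).
\label{loop}
\end{equation}
In this proof, $C$ depends only on the delays, the weights, $\kappa$ and $\gamma$. By \eqref{L}, $|e|\le C$ for every choice of $\varphi$. We use $\varphi_1$ to hold $e$ at a small positive level, and $\varphi_2$ to excite many weakly damped modes that peak at the same instant.

\emph{Step 1: the frequencies.} Put $T_j=4^j$ and let $0<c_0\le1/4$. We claim that there are an infinite set $\mathcal J$ of positive integers and distinct positive integers $n_j$, $j\in\mathcal J$, with
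\begin{equation}
\rho_{n_j}\le c_02^{-j},\qquad\sum_{j\in\mathcal J}T_j/n_j^2=\infty .
\label{nj}
\end{equation}
If $\rho_q=0$ for some $q\ge1$, take $n_j=jq$. Otherwise, let $q_j$ be the least positive integer with $\rho_{q_j}\le c_02^{-j}$, which exists by Dirichlet's theorem. Since $\rho_{n-l}\le\rho_n+\rho_l$, the integers $n\ge0$ with $\rho_n\le c_02^{-j-1}$ are at least $q_j$ apart. Grouping the terms of $S$ by the condition $c_02^{-j-2}<\rho_n\le c_02^{-j-1}$ gives
\begin{equation}
S\le Cc_0^{-2}\Big(1+\sum_{j\ge1}T_j/q_j^2\Big).
\label{Sq}
\end{equation}
So the last series diverges. The sequence $q_j$ is nondecreasing and unbounded. Let $\mathcal J$ consist of the last index of each run of equal values, and put $n_j=q_j$. A run contributes at most $4/3$ times its last term, so \eqref{nj} holds.

For $j\in\mathcal J$, let $\nu_k$ be the integer nearest to $n_j\tau_k/\tau_1$, and put $\omega_j=\frac{2\pi}m\sum_kp_k\nu_k$. Then $|\omega_j-2\pi n_j/\tau_1|\le2\pi\rho_{n_j}/m\le\pi/(2\tau_1)$. Hence
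\begin{equation}
\pi n_j/\tau_1\le\omega_j\le3\pi n_j/\tau_1,\qquad
|\omega_j\pm\omega_l|\ge\pi|n_j-n_l|/\tau_1 .
\label{sep}
\end{equation}
The numbers $\omega_j\tau_k-2\pi\nu_k$ have mean zero for the weights $p_k$, and modulus at most $Cc_02^{-j}$. Modulo $2\pi$, the phase $\omega_jX_N$ is a sum of $N$ independent such numbers. Since $1-\cos x\le x^2/2$, the expectation of $1-\cos\omega_jX_N$ is at most $Cc_0^2N/T_j$. Only $N\le2T_j/\tau_1$ contribute to $U$ on $[0,2T_j]$, and the sum of these bounds is at most $Cc_0^2T_j$. We can therefore fix $c_0$ so that
\begin{equation}
\int_{[0,2T_j]}(1-\cos\omega_js)\,U(ds)\le\frac{T_j}{32\tau_d}\qquad(j\in\mathcal J).
\label{coh}
\end{equation}

\emph{Step 2: one stage of the construction.} Suppose that $\varphi$ has been defined on $[0,t_0]$, with $\varphi(t_0)=0$. Let $\tilde\theta^o$ be the parameter error that results if $\varphi$ is continued by zero. It is bounded and Lipschitz by \eqref{U}, because $\varphi e$ is then Lipschitz on $\R$ with compact support. Assume inductively that
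\begin{equation}
\sup_t|\tilde\theta^o_1(t)+1|<1/4 .
\label{ind}
\end{equation}
This holds at the start, with $t_0=0$.

We shall choose $\beta\in(0,1/\kappa]$, $A\ge1$, $\varepsilon\in(0,1)$ and $j_0$, in this order. Put
\[
\mu_j=\min\Big\{\varepsilon,\frac{T_j}{A^2(1+\omega_j)^2}\Big\},\qquad h_j=\sqrt{\mu_j/T_j}.
\]
By \eqref{nj} and \eqref{sep}, $\sum_{\mathcal J}\mu_j=\infty$. The terms with $\mu_j<1/T_j$ have a finite sum. Hence there is a finite set $J\subset\mathcal J\cap[j_0,\infty)$ with
\[
1\le\sum_{j\in J}\mu_j\le2,\qquad h_j\ge1/T_j\quad(j\in J).
\]
Let $t_1=t_0+4\max_JT_j$, $s_j=t_1-2T_j$, $I_j=[s_j,t_1-T_j]$ and $\chi_j(t)=\min\{1,\dist(t,\R\setminus I_j)\}$. On $I_j$, $j\in J$, set
\[
\varphi_1=\kappa\beta h_j\chi_j,\qquad\varphi_2=Ah_j\chi_j\cos\omega_j(t_1-t).
\]
Set $\varphi=0$ elsewhere after $t_0$. Since $Ah_j(1+\omega_j)\le1$, both components are bounded by $1$ and are $1$-Lipschitz.

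The regressor vanishes on $[s_j-2T_j,s_j]$, so $|e(s_j)|\le C\exp(-2\kappa T_j)$. For large $j_0$ this gives
\begin{equation}
|e(s_j)|\le\beta h_j/8\qquad(j\in J).
\label{start}
\end{equation}

\emph{Step 3: the tracking error.} We show that
\begin{equation}
|e|\le2\beta h_l\quad\text{on }I_l,\quad\text{for all }l\in J.
\label{boot}
\end{equation}
Suppose that \eqref{boot} holds up to a time $t^*\in I_j$, and consider $t\le t^*$. By \eqref{U} and \eqref{loop},
\begin{equation}
|\tilde\theta_1-\tilde\theta_1^o|\le C\beta^2\sum_{l\in J}h_l^2T_l\le C\beta^2 .
\label{th1}
\end{equation}
Choose $\beta$ so that the left side of \eqref{ind} plus this bound is less than $1/4$. Then $3/4\le-\tilde\theta_1\le5/4$.

Let $C'$ denote constants that may also depend on $\tilde\theta^o$, $\beta$ and $A$, but not on $\varepsilon$, $j_0$, $J$ or $t^*$. As in \eqref{th1}, $|\tilde\theta_2|\le C'$, and so $|\dot e|\le C'h_l$ on $I_l$. Moreover,
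\begin{align}
\tilde\theta_2(t)&=\tilde\theta_2^o(t)+\re\sum_{l\in J}\exp(\ii\omega_l(t_1-t))\,\psi_l(t),\label{th2}\\
\psi_l(t)&=\gamma Ah_l\int(\chi_le)(t-s)\exp(\ii\omega_ls)\,U(ds).\nonumber
\end{align}
By \eqref{U}, $|\psi_l|+|\dot\psi_l|\le C'h_l^2T_l=C'\mu_l$. For Lipschitz $f$ and real $\omega$, integration by parts gives
\[
\Big|\int_{s_j}^t\exp(-\kappa(t-s)+\ii\omega s)f(s)\,ds\Big|\le C\,\frac{\|f\|_\infty+\|\dot f\|_\infty}{1+|\omega|}.
\]
Expand $\varphi_2\tilde\theta_2$ on $I_j$ by \eqref{th2}. The frequencies are $\pm\omega_j$ and $\pm\omega_j\pm\omega_l$. By \eqref{sep}, for $t\in[s_j,t^*]$,
\begin{align*}
\Big|\int_{s_j}^t\exp(-\kappa(t-s))\varphi_2\tilde\theta_2\,ds\Big|
&\le C'h_j\Big(\frac1{n_j}+\sum_{l\in J}\frac{\mu_l}{1+|n_j-n_l|}\Big)\\
&\le C'h_j\big(1/n_j+\sqrt\varepsilon\big).
\end{align*}
The last step is the Cauchy--Schwarz inequality, since the $n_l$ are distinct and $\sum\mu_l^2\le2\varepsilon$. Choose $\varepsilon$ small and $j_0$ large so that this bound is at most $\beta h_j/8$. With \eqref{start}, variation of constants in \eqref{loop} yields
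\begin{equation}
\Big|\frac{e(t)}{\beta h_j}-\int_{s_j}^t\kappa\exp(-\kappa(t-s))\,\chi_j(s)\,(-\tilde\theta_1(s))\,ds\Big|\le\frac14 .
\label{shape}
\end{equation}
The integral lies in $[0,5/4]$, so $|e(t^*)|\le3\beta h_j/2$. By continuity and \eqref{start}, inequality \eqref{boot} can never fail. Consequently \eqref{th1} holds for all $t$, and \eqref{shape} holds on every $I_j$.

\emph{Step 4: the peak.} Outside two end intervals of $I_j$ of length at most $C$, we have $\chi_j=1$ and the integral in \eqref{shape} is at least $1/2$. There $\chi_je\ge\beta h_j/4$. Write $\cos=1-(1-\cos)$ and use \eqref{U}, \eqref{coh} and \eqref{boot}. For large $j_0$,
\[
\re\psi_j(t_1)\ge\gamma A\beta h_j^2\Big(\frac{T_j}{4\tau_d}-C-\frac{T_j}{16\tau_d}\Big)\ge\frac{\gamma A\beta\mu_j}{8\tau_d}.
\]
Since $\varphi(t_1)=0$, equation \eqref{th2} gives
\begin{equation}
M\tilde\theta_2(t_1)=\tilde\theta_2(t_1)\ge\frac{\gamma A\beta}{8\tau_d}-\|\tilde\theta_2^o\|_\infty .
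\label{peak}
\end{equation}
As $A$ was chosen after $\beta$, the right side can be made as large as we wish.

Finally, put $\delta=\min\{1,\tau_1\}/2$ and add the pulse $\max\{0,\delta-|t-t_1|\}$ to $\varphi_2$. This changes neither $M\tilde\theta_2(t_1)$ nor $\varphi_1e$. Because $\theta_2=0$, we now have
\[
\hat\theta_2(t_1)=M\tilde\theta_2(t_1)+\gamma\delta e(t_1),\qquad u(t_1)=-\kappa e(t_1)-\delta\hat\theta_2(t_1),
\]
where $|e(t_1)|\le C$. By \eqref{th1} and the choice of $\beta$, hypothesis \eqref{ind} holds for a new stage starting at $t_1+\delta$. Repeat the construction, making the right side of \eqref{peak} exceed $N$ at the $N$th stage. Every stage has length at least $16$, so $\varphi$ is defined on $[0,\infty)$, and $\hat\theta$ and $u$ are unbounded. \QED

\begin{corollary}\label{cor}
Fix the delays, the weights and $\gamma$. The law \eqref{law} gives a bounded control for all systems satisfying Assumption~\ref{as} and all initial values if and only if $S<\infty$. This condition fails whenever $d\le2$. For $d\ge3$ it holds for Lebesgue-almost all delays. It also holds for $(\tau_1,\tau_2,\tau_3)=(\tau,2^{1/3}\tau,2^{2/3}\tau)$ with any $\tau>0$.
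\end{corollary}

{\bf Proof.} The equivalence follows from Theorems~\ref{thm.suff} and~\ref{thm.nec}. If $d=1$, then $\rho_n=0$. If $d=2$, Dirichlet's theorem gives $n\rho_n\le1$ for infinitely many $n$. In both cases $S=\infty$.

Let $d\ge3$. Adding delays can only increase $\rho_n$, so take $d=3$. If $(\tau_2/\tau_1,\tau_3/\tau_1)$ is uniformly distributed modulo $\Z^2$, then $\Pr(\rho_n\le r)\le4r^2$. So $\rho_n^{-3/2}$ has expectation bounded in $n$. Hence $\sum(n\rho_n)^{-3/2}$ is finite almost surely, and then so is $S$.

For the explicit triple we use the classical norm argument \cite{cassels}. Let $\alpha=2^{1/3}$ and $n\ge1$, and let $\nu_1,\nu_2$ be the integers nearest to $n\alpha,n\alpha^2$. The nonzero algebraic integer $\nu_2+\nu_1\alpha+n\alpha^2$ has modulus at most $Cn$. Its other two conjugates are obtained by multiplying $\alpha$ by a primitive cube root of unity. They have modulus at most $C\rho_n$, because the three cube roots of unity sum to zero. The norm is a nonzero integer, so $1\le Cn\rho_n^2$. Thus $q_j\ge c4^j$ in \eqref{Sq}, an inequality whose derivation did not use $S=\infty$. Therefore $S<\infty$. \QED

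\section{Robust treatments}

We turn to the disturbed plant of \cite[Section~3]{sun13},
\begin{equation}
y^{(r)}+\sum_{i=1}^{n_a}a_iY_i(t,x)=bu+w(t),\qquad x=(y,\dot y,\dots,y^{(r-1)})^T ,
\label{plant}
\end{equation}
where the $a_i$ and $b\neq0$ are unknown constants and $y$ is to follow $y_d$.

\begin{assumption}\label{as2}
The sign of $b$ is known, and the $Y_i$ are known and regular. The reference $y_d$ and its first $r+1$ derivatives are bounded. The disturbance is measurable, and $|w/b|\le\bar w_b$ for a known $\bar w_b$.
\end{assumption}

For $\lambda>0$, let $e_f=(d/dt+\lambda)^{r-1}(y-y_d)$. The quantity $\nu=\dot e_f-y^{(r)}$ is a known regular function of $(t,x)$. With $\theta=(a_1,\dots,a_{n_a},1)^T/b$ and $\varphi=(-Y_1,\dots,-Y_{n_a},\nu)^T$, we have
\[
\dot e_f=b(\theta^T\varphi+u)+w .
\]
Fix a tolerance $\epsilon>0$ and put $e_\epsilon=\max\{|e_f|-\epsilon,0\}$. We use
\begin{equation}
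u=-\sgn(b)\kappa e_f-\hat\theta^T\varphi,\qquad
\hat\theta=M\hat\theta+g,\qquad g=\gamma\sgn(be_f)\,e_\epsilon^2\,\varphi,
\label{rob}
\end{equation}
with $\hat\theta=\hat\theta_0$ for $t<0$. The dead-zone error is squared so that $\dot g$ still contains the factor $e_\epsilon$.

\begin{theorem}\label{thm.rob}
Let Assumption~\ref{as2} hold, and let $S<\infty$, $\gamma>0$ and $\kappa\epsilon>\bar w_b$. For all $x(0)$ and $\hat\theta_0$, the signals $x$, $\hat\theta$ and $u$ of \eqref{plant}, \eqref{rob} are bounded. Moreover, $e_\epsilon(t)\to0$, and $\hat\theta(t)$ converges to a constant vector.
\end{theorem}

{\bf Proof.} We have $\dot e_f=-\kappa|b|e_f-b\tilde\theta^T\varphi+w$. Let $L=e_\epsilon^3/(3|b|)+W/(2\gamma)$, with $W$ formed from $\tilde\theta$. By \eqref{W},
\[
\dot L\le-(\kappa|e_f|-\bar w_b)e_\epsilon^2\le-(\kappa\epsilon-\bar w_b)e_\epsilon^2 .
\]
So $W$ and $e_f$ are bounded, and $e_\epsilon\in L^2$. The filter defining $e_f$ is stable, so $x$ is bounded. The solution is therefore global, as in Theorem~\ref{thm.suff}. Also $g\in L^1\cap L^\infty$ and $|\dot x|+|\dot e_f|\le C(1+|\tilde\theta|)$, whence
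\[
|\dot g|\le Ce_\epsilon(1+|\tilde\theta|).
\]
Lemma~\ref{lem} applies with $B=0$. Thus $\hat\theta$ and $u$ are bounded, and $\hat\theta(t)\to\hat\theta_0+m^{-1}\int_0^\infty g\,ds$. Finally, $e_\epsilon$ is Lipschitz and square integrable, so it tends to zero. \QED

\section{Concluding remarks}

For the designs covered by Assumption~\ref{as}, an average of delayed estimates gives the three guarantees of integral adaptation exactly when $S<\infty$. No saturation, parameter bound or gain restriction is needed. Three suitably chosen delays achieve this, and two never do.

The results have definite limits. The parameters are constant, since incommensurate delays give up the ability to learn a periodic parameter. Designs whose Lyapunov function involves the estimate in the state error, such as tuning-function backstepping \cite{krstic}, are not covered. The converse concerns positive weights and Lipschitz regressors, and fewer delays may suffice for smoother regressors. Finally, commensurate delays are dense and have $S=\infty$, so the criterion applies to the ideal continuous-time law. Finite-horizon bounds for rounded delays remain to be worked out.

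\section*{Appendix}

We prove Lemma~\ref{lem}. Its statement is invariant under a change of time scale, so assume $\tau_1=2\pi$. Define $\rho_n$ by \eqref{S} for all $n\in\Z$, and put
\[
a_0=1,\qquad a_n=\frac1{|n|\rho_n}\quad(n\ne0).
\]
Then $a\in\ell^2(\Z)$, and in particular $1/|n|\le C\rho_n$. Let
\[
D(s)=1-\sum_kp_k\ex^{-s\tau_k},\qquad D_n(s)=D(s+\ii n),
\]
and let $\mathcal F$ denote the Fourier transform.

\emph{Step 1: the characteristic roots.} We have $1-\cos2\pi x\ge8\dist(x,\Z)^2$. For $|\eta|\le3/4$, the term $k=1$ of $\re D_n(\ii\eta)$ therefore controls $\eta^2$, and the remaining terms then control $\rho_n^2$. Thus
\begin{equation}
\re D_n(\ii\eta)\ge c(\eta^2+\rho_n^2)\qquad(n\in\Z,\ |\eta|\le3/4).
\label{ReD}
\end{equation}
We claim that for each $n\ne0$ there is a complex number $\lambda_n$ with
\begin{equation}
\begin{gathered}
|\lambda_n|\le C\rho_n,\qquad\re\lambda_n\le-c\rho_n^2,\\
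\Big\|\frac{\ii\eta-\lambda_n}{D_n(\ii\eta)}-\frac{\ii\eta}{D(\ii\eta)}\Big\|_{C^3[-3/4,3/4]}\le C\rho_n .
\end{gathered}
\label{lam}
\end{equation}

The zero of $D$ at the origin is simple, since $D'(0)=m$. By \eqref{ReD}, there is a closed rectangle $\Omega$, containing the segment $\ii[-3/4,3/4]$ in its interior, on which $|D(s)|\ge c|s|$. On $\Omega$ we also have $|D_n-D|\le C\rho_n$.

Suppose that $\rho_n$ is below a small constant $\rho_*$. By Rouch\'e's theorem, $D_n$ has exactly one zero $\lambda_n$ in $\Omega$, and $c|\lambda_n|\le|D(\lambda_n)|\le C\rho_n$. There are no zeros in the open right half-plane, and by \eqref{ReD},
\[
c\rho_n^2\le|D_n(\ii\operatorname{Im}\lambda_n)-D_n(\lambda_n)|\le C|\re\lambda_n| .
\]
The function $(s-\lambda_n)/D_n(s)-s/D(s)$ is holomorphic on $\Omega$ and is $O(\rho_n)$ on its boundary. Cauchy's estimates give the last part of \eqref{lam}. If instead $\rho_n\ge\rho_*$, take $\lambda_n=-1$; then \eqref{lam} follows directly from \eqref{ReD}.

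Fix a real, even, smooth function $\chi$, supported in $[-3/4,3/4]$, with $\sum_n\chi(\eta-n)=1$. Define kernels $K_n$ ($n\ne0$) and $K$ by
\[
\mathcal FK_n(\eta)=\chi(\eta)\frac n{n+\eta}\,\frac{\ii\eta-\lambda_n}{D_n(\ii\eta)},\qquad
\mathcal FK(\eta)=\chi(\eta)\frac{\ii\eta}{D(\ii\eta)} .
\]
The kernel $K$ is a real Schwartz function. By \eqref{lam} and $1/|n|\le C\rho_n$,
\begin{equation}
|K_n(t)|+|\dot K_n(t)|\le C(1+|t|)^{-3},\qquad\|K_n-K\|_1\le C\rho_n .
\label{ker}
\end{equation}

\emph{Step 2: an estimate for compactly supported corrections.} Let $h$ be Lipschitz on $\R$ with compact support, and let $y$ be a constant vector plus $U*h$. Suppose that
\begin{equation}
\dot h=-B_1y+f,
\label{lin}
\end{equation}
where $f\in L^2(\R)$, and $B_1$ is real symmetric, bounded and Lipschitz on $\R$. Put $\Lambda=\|f\|_2+\sup_t\|y\|_{L^2[t,t+1]}$. We prove that
\begin{equation}
\|y\|_\infty\le C\Lambda,\qquad|y(t)-y(t')|\le C\Lambda\,\varpi(|t-t'|).
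\label{key}
\end{equation}
Here $\varpi$ depends only on the delays, and $\varpi(\delta)\to0$ as $\delta\to0$. The constant $C$ is independent of $h$, $y$ and $f$, and depends on $B_1$ only through its bound and Lipschitz constant.

The function $y$ is bounded by \eqref{U}, and $y-My=h$ on $\R$. Put
\[
y_n=(\mathcal F^{-1}\chi)*(\ex^{-\ii nt}y),\qquad Y_n=\|y_n\|_\infty,\qquad x_n=Y_n/a_n .
\]
Then $Y_n\le C\Lambda$, and $\|\dot y_n\|_\infty\le Y_n$ by Bernstein's inequality. Comparing Fourier transforms gives
\begin{equation}
\dot y_n-\lambda_ny_n=\frac1{\ii n}K_n*(\ex^{-\ii nt}\dot h)\qquad(n\ne0).
\label{mode}
\end{equation}

We need two elementary facts. First, let $\xi$ be bounded on $\R$ and satisfy $\dot\xi=(\lambda_n+\ii Q(t))\xi+r_1+r_2$, with $Q$ real symmetric. Then $\frac d{dt}|\xi|\le-c\rho_n^2|\xi|+|r_1|+|r_2|$, so
\begin{equation}
\|\xi\|_\infty\le C\big(\|r_1\|_2/\rho_n+\|r_2\|_\infty/\rho_n^2\big).
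\label{ode}
\end{equation}
Second, for any $f\in L^2$ put $[f]_n=\|\mathcal Ff\|_{L^2[n-1,n+1]}$. Then $\sum_n[f]_n^2\le C\|f\|_2^2$, and both the $L^2$ norm and the $L^\infty$ norm of $K_n*(\ex^{-\ii nt}f)$ are at most $C[f]_n$.

Applied to \eqref{mode}, these facts give $x_n\le C[\dot h]_n$ for $n\neq0$. Hence $x\in\ell^2$ and $\sum Y_n<\infty$, and $y=\sum_l\ex^{\ii lt}y_l$ with uniform convergence. We may now insert \eqref{lin} into \eqref{mode}:
\begin{equation}
\begin{split}
\ii n(\dot y_n-\lambda_ny_n)={}&K_n*(\ex^{-\ii nt}f)-K_n*(B_1y_n)\\
&-\sum_{l\ne n}K_n*(\ex^{\ii(l-n)t}B_1y_l).
\end{split}
\label{coupled}
\end{equation}
Integrate by parts once in each term of the sum. By \eqref{ker} and Bernstein's inequality, the sum is bounded by $CZ_n$, where
\[
Z_n=\sum_{l\ne n}\frac{Y_l}{|n-l|}.
\]
It follows from \eqref{coupled} that
\[
\|\dot y_n\|_\infty\le C\rho_nY_n+C([f]_n+Z_n)/|n| .
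\]
For the middle term of \eqref{coupled}, use \eqref{ker} and $\int|sK(s)|\,ds<\infty$ to obtain
\[
\|K_n*(B_1y_n)-(K*B_1)y_n\|_\infty\le C(\rho_nY_n+\|\dot y_n\|_\infty).
\]
The matrix $Q=(K*B_1)/n$ is real symmetric. So \eqref{ode} applies to \eqref{coupled}, and
\[
Y_n\le\frac{C[f]_n}{|n|\rho_n}+\frac C{|n|\rho_n^2}\Big(\rho_nY_n+\frac{[f]_n}{|n|}+Z_n\Big).
\]
Divide by $a_n$ and recall that $a$ is bounded. For $n\ne0$,
\begin{equation}
x_n\le C[f]_n+C\sum_{l\in\Z}H_{nl}x_l,\qquad
H_{nn}=a_n,\quad H_{nl}=\frac{a_l}{\rho_n|n-l|}\ \ (l\ne n).
\label{H}
\end{equation}

The matrix $H$ is square summable. Indeed, $H_{n0}=H_{nn}=a_n$. Let $l\ne0,n$. If $\rho_l\le\rho_n$, then $\rho_{n-l}\le2\rho_n$, and so $H_{nl}\le2a_la_{n-l}$. If $\rho_l>\rho_n$, then $\rho_{n-l}\le2\rho_l$, and so
\[
H_{nl}=\frac{a_n}{\rho_l}\,\frac{|n|}{|l|\,|n-l|}
\le\frac{a_n}{\rho_l}\Big(\frac1{|n-l|}+\frac1{|l|}\Big)\le a_n(2a_{n-l}+a_l).
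\]
Each of these bounds is square summable in $(n,l)$, because $a\in\ell^2$.

Choose $N$ so that $C^2\sum_{|n|>N}\sum_lH_{nl}^2\le1/4$, with $C$ as in \eqref{H}. Use \eqref{H} for $|n|>N$, and $Y_n\le C\Lambda$ for $|n|\le N$. This gives
\[
\|x\|_{\ell^2}\le C\Lambda+\tfrac12\|x\|_{\ell^2}.
\]
The norm is already known to be finite, so $\|x\|_{\ell^2}\le C\Lambda$. The Cauchy--Schwarz inequality, applied to $y=\sum\ex^{\ii nt}y_n$, now proves \eqref{key} with
\[
\varpi(\delta)^2=\sum_na_n^2\min\{2,(|n|+1)\delta\}^2 .
\]

\emph{Step 3: the renewal remainder.} For $t\ge0$ let $R(t)=U([0,t])-t/m-c_*$. The constant $c_*$ is chosen so that the Laplace transform of $R$,
\[
\frac1{sD(s)}-\frac1{ms^2}-\frac{c_*}s,
\]
has no pole at $0$. By \eqref{ReD}, this transform extends continuously to the imaginary axis. By \eqref{lam}, for $n\neq0$,
\[
\int_{-1/2}^{1/2}\frac{d\eta}{(n+\eta)^2|D_n(\ii\eta)|^2}\le\frac C{n^2}\int_\R\frac{d\eta}{|\ii\eta-\lambda_n|^2}\le Ca_n^2 .
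\]
So the boundary function is square integrable. It is the distributional Fourier transform of $R$, since $R$ grows at most linearly. Therefore $R\in L^2$. As $R(t)+t/m$ is nondecreasing, a value $|R(t)|\ge\varepsilon$ forces $|R|\ge\varepsilon/2$ on an adjacent interval of length $m\varepsilon/2$. Hence $R(t)\to0$.

Let $\phi$ vanish for $t<0$ and be Lipschitz on $[0,\infty)$, with compact support. Integration by parts gives, for $t\ge0$,
\begin{equation}
(U*\phi)(t)-\frac1m\int_0^t\phi\,ds=c_*\phi(t)+R(t)\phi(0)+\int_0^tR(t-s)\dot\phi(s)\,ds .
\label{free}
\end{equation}
This function belongs to $L^2\cap L^\infty$ and tends to zero.

\emph{Step 4: boundedness.} Return to the data of Lemma~\ref{lem}. Put
\[
g_0=\max\{1-t,0\}\,g,\qquad v=U*g_0-\frac1m\int_0^1g_0\,ds .
\]
By \eqref{free}, $v\in L^2\cap L^\infty$ on $[0,\infty)$, and $v\to0$. For $T\ge1$ define
\[
\zeta=\max\{0,\min\{1,t,T+1-t\}\},\quad h=\zeta g,\quad
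y=\vartheta_0+\frac1m\int_0^1g_0\,ds+U*h .
\]
Then $h$ is Lipschitz on $\R$ with compact support. We have $\vartheta=y+v$ on $[0,T]$. Since $\tau_1>1$, we also have $\vartheta=y+v+(1-\zeta)g$ on $[T,T+1]$. Thus $\|\vartheta-y\|_{L^2[0,T+1]}\le C$, where from now on all constants are independent of $T$.

It follows that the functional $W$ formed from $y$ is at most $C$ up to time $T+1$. After that time it is nonincreasing by \eqref{W}, since $h=0$. Hence $\sup_t\|y\|_{L^2[t,t+1]}\le C$.

Equation \eqref{lin} holds with
\[
B_1=\zeta B,\qquad f=\dot\zeta g+\zeta(\dot g+B\vartheta)-\zeta B(\vartheta-y),
\]
both extended by zero to $t<0$. The bound and the Lipschitz constant of $B_1$ are uniform in $T$. Let $\Theta_T=\sup_{[0,T]}|\vartheta|$, which is finite, and fix $T_0>0$. We estimate $\sigma\vartheta$ on $[0,T_0]$ and $[T,T+1]$ by the bounds on $\sigma$ and $W$, and elsewhere by $\sigma\Theta_T$. By \eqref{hyp},
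\begin{equation}
\|f\|_2\le C(T_0)+\|\sigma\|_{L^2[T_0,\infty)}\Theta_T .
\label{f}
\end{equation}
Now \eqref{key} gives $\Theta_T\le C(T_0)+C\|\sigma\|_{L^2[T_0,\infty)}\Theta_T$, with the last $C$ independent of $T_0$. Choose $T_0$ so that the coefficient of $\Theta_T$ is at most $1/2$. Then $\Theta_T$ is bounded uniformly in $T$.

\emph{Step 5: the limit.} The right side of \eqref{f} is now bounded uniformly in $T$. By \eqref{key}, $\vartheta-v$ is uniformly continuous on $[0,\infty)$. Put
\[
E(t)=\vartheta(t)-\vartheta_0-\frac1m\int_0^tg\,ds .
\]
Since $g$ is bounded, $E-v$ is also uniformly continuous on $[0,\infty)$.

Let $\phi$ be a smooth probability density supported in $[0,\delta]$. Then $\phi*E=\Phi*g$, where $\Phi\in L^2$ is the function \eqref{free}, extended by zero to $t<0$. A convolution of two $L^2$ functions tends to zero at infinity, so $\phi*E\to0$. Since $v\to0$, it follows that $\limsup_{t\to\infty}|E(t)|$ is at most the modulus of continuity of $E-v$ at $\delta$. Letting $\delta\to0$ gives $E(t)\to0$. \QED

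\end{document}
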